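# THE CRITICAL BUDGET FOR SELECTING SMALL QUANTILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large deviations theory describes quantile selection when the budget is large. We ask how large the budget must be before any procedure can guarantee an advantage over a coin toss. Two populations are compared at a common level $\alpha$. At some unknown threshold, one distribution function is at least $\alpha+\varepsilon$ and the other is at most $\alpha-\varepsilon$. For medians, the critical budget is exactly the smallest even $n$ with $\varepsilon>\frac12\tan\frac{\pi}{2n+4}$. For any fixed $\alpha$, it is asymptotic to $\pi\sqrt{\alpha(1-\alpha)}/(2\varepsilon)$ as $\varepsilon\to0$. When $n\varepsilon\to\infty$ and $n\varepsilon^2\to0$, the best guaranteed advantage is $\exp\{-(1+o(1))\pi^2\alpha(1-\alpha)/(8n\varepsilon^2)\}$. We also consider selecting the $m$ smallest of $d$ quantiles at a common level when the distributions change between blocks of observations, keeping the gap and the correct set. The worst-case error probability can be made to decay exponentially if and only if the block length reaches the critical budget.

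## 1 INTRODUCTION

A ranking and selection (R&S) procedure spends a sampling budget on several systems and then names the best of them. When performance means a service level or a risk limit, the systems are naturally compared by quantiles. Such comparisons need no moment assumptions, and their difficulty is governed by a gap $\varepsilon$ between distribution functions.

Pasupathy, Szechtman, and Yücesan (2010) apply the large deviations approach of Glynn and Juneja (2004) to selecting the $m$ smallest of $d$ quantiles. They obtain an explicit allocation and decay rate by inserting a threshold between the good and the bad populations. If the threshold is known, a single observation already gives an advantage over guessing. In the selection problem it is unknown. How many observations are then needed before there is any guaranteed advantage at all?

Earlier work concerns a prescribed or vanishing error probability. Sobel (1967) and Rizvi and Sobel (1967) give distribution-free procedures based on order statistics, while Shin, Broadie, and Zeevi (2022) develop sequential allocations. Nikolakakis et al. (2021), Howard and Ramdas (2022), and Lau and Scarlett (2025) obtain fixed-confidence sample complexities of order $\varepsilon^{-2}$, up to logarithmic factors. Nikolakakis et al. also show that a positive gap is necessary. For smaller budgets $n$, the usual two-point argument bounds the advantage by $O(\varepsilon\sqrt n)$. We know of no earlier determination of when the advantage is positive or of how fast it vanishes. A qualitative relative of the question is the theorem of Minsky and Papert (1969) that a conjunction of two majorities is not the sign of a polynomial of bounded degree.

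In this paper we show that, at a common level, the advantage is zero below a critical budget of order $1/\varepsilon$. We find this budget exactly for medians and asymptotically for every level (Proposition 8). Between the orders $1/\varepsilon$ and $1/\varepsilon^2$, the advantage is $\exp\{-(1+o(1))\pi^2/(32n\Gamma)\}$, where $\Gamma$ is the threshold rate of Pasupathy et al. (Proposition 9). These results also settle when selection is possible if the threshold moves (Proposition 10). The least favorable populations at the critical budget come from a pulse sequence in quantum control, introduced by Uhrig (2007) and proved universal by Yang and Liu (2008).

Section 2 defines the problem. Section 3 constructs populations that are hard to tell apart, and Section 4 constructs procedures. Section 5 combines the two.

## 2 PROBLEM DEFINITION

Population $i\in\{1,\dots,d\}$ has an unknown distribution function $F_i$, a known level $\alpha_i\in(0,1)$, and quantile $q_i=\inf\{x:F_i(x)\ge\alpha_i\}$. Put $\sigma_i^2=\alpha_i(1-\alpha_i)$. We drop the subscript when the levels agree. Throughout, $0<\varepsilon<\min_i\min(\alpha_i,1-\alpha_i)$.

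A configuration is *$\varepsilon$-separated*, with correct set $\mathscr A$ of size $m$, if for some $c$

$$F_i(c)\ge\alpha_i+\varepsilon\quad(i\in\mathscr A),\qquad F_j(c)\le\alpha_j-\varepsilon\quad(j\notin\mathscr A).$$

Then $q_i\le c<q_j$. A *procedure* with budget $n$ draws $n$ observations in total and selects a set. It may know $\varepsilon$, randomize, and choose adaptively which population to sample. It is *static* if the sample sizes $n_i$ are fixed in advance.

Until Section 5.1 we take $d=2$ and $m=1$. The *advantage* of a procedure is the infimum of $2P(CS)-1$ over $\varepsilon$-separated pairs, where $CS$ denotes correct selection. Let $\Delta_n(\varepsilon)$ be the supremum of the advantage over all procedures, and $\Delta_{n_1,n_2}(\varepsilon)$ the supremum over static ones. A coin toss shows that both are nonnegative. The *critical budget* is

$$n^*(\varepsilon)=\min\{n:\Delta_n(\varepsilon)>0\}.$$

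Comparing sample quantiles can be worse than tossing a coin. Let population 1 have masses $0.51$ and $0.49$ on $(1,2)$ and $(3,4)$. Let population 2 have masses $0.49$ and $0.51$ on $(0,1)$ and $(2,3)$. With an odd number $k$ of observations from each, the sample medians are correctly ordered with probability $P(\mathrm{Bin}(k,0.51)>k/2)^2$. By the normal approximation, this reaches $1/2$ at a total budget near 1,500. We shall see that $n^*(0.01)=78$ for medians.

When $F_i(c)=\alpha_i\pm\varepsilon$ and $\varepsilon\to0$, the threshold allocation and rate of Pasupathy et al. (2010, Section 5.1) are asymptotic to

$$p_i=\frac{\sigma_i^2}{\sigma_1^2+\sigma_2^2},\qquad \Gamma=\frac{\varepsilon^2}{2(\sigma_1^2+\sigma_2^2)}.$$

By the *intermediate regime* we mean that the levels are fixed, $n\varepsilon\to\infty$, $n\varepsilon^2\to0$, and $n=n_1+n_2$ with $n_i/n\to p_i$. In this regime

$$\frac{n_i\varepsilon^2}{\sigma_i^2}\sim2n\Gamma,\qquad \Lambda:=\frac{\pi^2}{32\,n\Gamma}\to\infty. \tag{1}$$

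A *rank procedure* uses only the population labels and the relative order of the observations. Ties are broken by attaching an independent uniform variable $V$ to each observation $X$. With $H=(F_1+F_2)/2$, the variable

$$U=H(X-)+V\,\bigl(H(X)-H(X-)\bigr) \tag{2}$$

is uniform under $H$. Under the two populations it therefore has densities $1+f$ and $1-f$ on $[0,1]$, for some $|f|\le1$. Almost surely, (2) preserves the order and turns $\{X\le c\}$ into $\{U\le H(c)\}$. Thus it preserves both $\varepsilon$-separation and the behavior of rank procedures.

In the worst case, observed values are no more useful than ranks. The argument follows Moran, Snir, and Manber (1985) and applies to any $d$.

**Proposition 1.** *Given a procedure with finite budget $M$ and $\eta>0$, there is a rank procedure with the following property. For any finite sets of continuous distributions $F$ and thresholds $c$, there are continuous distributions $\tilde F$ and thresholds $\tilde c$ with $\tilde F(\tilde c)=F(c)$. However the $F$'s are assigned to populations and sampling times, the selection probabilities of the rank procedure under the $F$'s are within $\eta$ of those of the given procedure under the $\tilde F$'s.*

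*Proof.* Apply the given procedure to positive integer data by first subtracting an independent uniform variable on $(0,1)$ from each observation. Each history of labels and integers then has a conditional probability vector for the next action, defined arbitrarily on null histories. Color each $k$-element set of integers by these vectors, rounded to a fine grid and listed over all orderings and label sequences. Ramsey's theorem gives an infinite set $z_1<z_2<\cdots$ on which the color is constant for each $k\le M$. After $k$ observations, the rank procedure uses the vector belonging to $z_1,\dots,z_k$, arranged in the observed order with the observed labels.

Partition $\mathbb R$ into finitely many consecutive intervals $J_1,J_2,\dots$, each of probability at most $\eta/(2M^2)$ under every $F$, with the thresholds among their endpoints. Let $\tilde F$ spread the $F$-mass of $J_l$ uniformly over $(z_l-1,z_l)$. The two experiments can be coupled to agree unless two observations share an interval or the action vectors produce different actions. The first event has probability at most $\eta/2$. So does the second, if the grid is fine enough. □

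## 3 INDISTINGUISHABLE POPULATIONS

For a continuous pair $F=(F_1,F_2)$ and a word $w\in\{1,2\}^k$, define

$$P_F(w)=\int_{x_1<\cdots<x_k}dF_{w_1}(x_1)\cdots dF_{w_k}(x_k).$$

These numbers form the signature of a monotone path; see Chang et al. (2016). The probability of any history of a rank procedure is $P_F(w)$ times a factor that does not depend on $F$, where $w$ lists the labels in increasing order of the observations.

For $N\ge2$, let $s_j=\sin^2(j\pi/2N)$ for $0\le j\le N$, and let $f_N=(-1)^{j-1}$ on $(s_{j-1},s_j)$. These intervals have lengths $\ell_j=\sin\frac{\pi}{2N}\sin\frac{(2j-1)\pi}{2N}$. Induction on $j$ gives

$$\int_0^{s_j}f_N=(-1)^{j-1}\,\tfrac12\sin\frac{j\pi}{N}\tan\frac{\pi}{2N}=(-1)^{j-1}\sqrt{s_j(1-s_j)}\,\tan\frac{\pi}{2N}. \tag{3}$$

In particular $\int_0^1f_N=0$. The $s_j$ are Uhrig's pulse times. The next proposition translates the identity of Yang and Liu (2008) into a statement about ranks, and we include a short proof.

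**Proposition 2.** *Let $[a,a+\lambda]\subset[0,1]$. Put $f(s)=f_N((s-a)/\lambda)$ on this interval and $f=0$ elsewhere. Let $F$ be the pair with densities $(1+f,1-f)$ on $[0,1]$, and let $\bar F$ be the swapped pair. Then $P_F(w)=P_{\bar F}(w)$ for all words of length at most $N-1$.*

*Proof.* We use formal power series in noncommuting variables $Z_1,Z_2$, with subscripts read modulo 2. The series $\sum_wP_F(w)Z_{w_1}\cdots Z_{w_k}$ equals

$$e^{a(Z_1+Z_2)}\,A\,e^{(1-a-\lambda)(Z_1+Z_2)},\qquad A=\prod_{j=1}^Ne^{2\lambda\ell_jZ_j},$$

with products ordered from left to right. For $\bar F$, the factor $A$ becomes $\bar A=\prod_je^{2\lambda\ell_jZ_{j+1}}$. Define

$$M(\phi)=\prod_{j=1}^{2N}\exp\Bigl\{2\lambda\sin\frac{\pi}{2N}\,\sin\Bigl(\phi+\frac{j\pi}N\Bigr)Z_j\Bigr\}.$$

Pairing $j$ with $2N+1-j$ shows that $M(-\pi/2N)=A\bar A^{-1}$. At $\phi=0$, factors $N$ and $2N$ equal 1, and factors $j$ and $2N-j$ are inverses. Hence $M(0)=1$.

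Suppose the least positive degree $k$ whose component $M_k(\phi)$ is not identically zero satisfies $k<N$. The product $M(\phi+2\pi/N)$ is a cyclic shift of $M(\phi)$ by two factors. It is therefore conjugate to $M(\phi)$ by a series with constant term 1, and such a conjugation leaves $M_k$ unchanged. The coefficients of $M_k$ are thus trigonometric polynomials of degree less than $N$ with period $2\pi/N$, so they are constant. Since $M_k(0)=0$, this is a contradiction. Hence $A$ and $\bar A$ agree in all degrees below $N$. □

For larger budgets we use a periodic pattern with a random offset. Comparing two mixtures in this way is a standard device; see, for example, Lepski, Nemirovski, and Spokoiny (1999). The *affinity* of discrete laws $P,Q$ is $\sum_r\sqrt{P(r)Q(r)}$.

**Proposition 3.** *Fix $\eta>0$. In the intermediate regime there are eventually two finitely supported priors on $\varepsilon$-separated pairs on $[-1,2]$, with correct populations 1 and 2 respectively, and a random variable $R$, such that:*

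*(i) The affinity $\rho$ of the two laws of $R$ satisfies $1-\rho\le e^{-(2-\eta)\Lambda}$.*

*(ii) Samples of sizes $n_1,n_2$ can be generated from $R$ by a randomization that is the same under both priors. If $\alpha_1=\alpha_2$, the same is true of the data of any procedure that uses at most $n$ observations.*

*Proof.* Fix $\kappa\ge16$ with $2/\kappa<\eta$. Let $Y=2\Lambda/\pi$, let $L$ be the least even integer with $L\ge\kappa Y$, and put $W=2(2L+1)\varepsilon$. Since $\sigma_1^2+\sigma_2^2\le1/2$, eventually $nW\le\kappa/\varepsilon$. In particular $W\to0$.

For each integer $|k|\le L$ define a pair as follows. Population $i$ has mass $\alpha_i-W/2-2k\varepsilon$ spread uniformly on $[-1,0]$. On $[0,W]$ the densities are $1\pm\operatorname{sgn}\cos(\pi t/2\varepsilon)$, with the upper sign for population 1. The remaining mass is uniform on $[1,2]$. At $c=W/2+2k\varepsilon$,

$$F_1(c)=\alpha_1+(-1)^k\varepsilon,\qquad F_2(c)=\alpha_2-(-1)^k\varepsilon.$$

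The two priors put weights proportional to $e^{-k^2/2L}$ on the even and on the odd $k$.

Put $y_i(z)=(\alpha_i-W/2-2\varepsilon z)/(1-W)$. An observation from population $i$ can be generated from an indicator with success probability $y_i(k)$. With probability $W$, draw from the middle piece. Otherwise draw from the left or the right piece, as the indicator dictates. Let $R=(R_1,R_2)$ count the successes, so that $R_i\sim\mathrm{Bin}(n_i,y_i(k))$ independently given $k$. If the levels agree, then $y_1=y_2$, and the indicators can be attached to sampling times regardless of the population chosen. This proves (ii).

Let $g_r(z)$ be the product binomial probability of $r$, viewed as a polynomial in $z$, and put $G_r(z)=e^{-z^2/2L}g_r(z)$. Let $E_r$ and $O_r$ be the sums of $G_r(k)$ over even and odd $k$, and let $Z=\sum_r(E_r+O_r)\ge1$.

For real $|x|\le L+\frac12$ we have $n_i|y_i(x)-\alpha_i|\le3nW\le3\kappa/\varepsilon$. Call $r$ *typical* if $|r_i-n_i\alpha_i|\le4\kappa/\varepsilon$ for both $i$. Hoeffding's inequality and $\Lambda\le1/(n\varepsilon^2)$ give

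$$\sum_{r\text{ atypical}}(E_r+O_r)\le4Ze^{-2\Lambda}. \tag{4}$$

For typical $r$, the logarithmic derivative of $G_r$ on $[-L-\frac12,L+\frac12]$ is uniformly bounded, because $|r_i-n_iy_i(x)|\le7\kappa/\varepsilon$. Moreover, $|y+\mathrm ib|\le ye^{b^2/2y^2}$ for $y>0$, so

$$|g_r(x+\mathrm ib)|\le g_r(x)\exp\Bigl\{\frac{2\varepsilon^2b^2}{(1-W)^2}\sum_i\Bigl(\frac{r_i}{y_i(x)^2}+\frac{n_i-r_i}{(1-y_i(x))^2}\Bigr)\Bigr\}.$$

Both $r_i/n_i$ and $y_i(x)$ tend uniformly to $\alpha_i$. By (1), for $|b|\le Y$ the exponent is at most $(1+o(1))8n\Gamma Y^2=(1+o(1))\Lambda$. Also $Y^2/2L\le\Lambda/\kappa$. If $k\in[-L,L]$ is an integer nearest to $x$, it follows that

$$|G_r(x+\mathrm ib)|\le G_r(k)\,e^{(1+1/\kappa+o(1))\Lambda}.$$

By the residue theorem,

$$E_r-O_r=\frac1{2\mathrm i}\oint\frac{G_r(z)}{\sin\pi z}\,dz,$$

where the contour is the rectangle with vertices $\pm(L+\frac12)\pm\mathrm iY$. We have $|\sin\pi z|\ge\sinh2\Lambda$ on its horizontal sides and $|\sin\pi z|\ge1$ on its vertical sides. Thus, for typical $r$,

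$$|E_r-O_r|\le\delta\,(E_r+O_r)+v_r,$$

where $\delta=e^{-(1-1/\kappa-o(1))\Lambda}$ and $v_r=e^{3\Lambda}(G_r(L)+G_r(-L))$. Since $\kappa\ge16$, we have $\sum_rv_r\le2e^{3\Lambda-L/2}\le2e^{-2\Lambda}$.

Now $(\sqrt{E_r}-\sqrt{O_r})^2$ is at most $|E_r-O_r|$ and at most $(E_r-O_r)^2/(E_r+O_r)$. For typical $r$ it is therefore at most $4\delta^2(E_r+O_r)+2v_r$. Using (4) and $\sum_rE_r\sum_rO_r\le Z^2/4$, we obtain

$$1-\rho\le\frac1Z\sum_r\bigl(\sqrt{E_r}-\sqrt{O_r}\bigr)^2\le4\delta^2+8e^{-2\Lambda}.$$

This proves (i). □

## 4 SIGNED COMPARISONS

Let $\beta_{r,n}(u)=n\binom{n-1}{r-1}u^{r-1}(1-u)^{n-r}$ be the density of the $r$th of $n$ uniform order statistics. Every polynomial of degree at most $n-1$ has a unique expansion $Q=\sum_rb_r\beta_{r,n}$, and we write $\|Q\|_n=\sum_r|b_r|$. Our procedures inspect order statistics chosen with probabilities proportional to $|b_r|$, and reverse their verdict when the coefficient is negative.

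The first procedure uses Markov's interpolation method for best $L^1$ approximation (see Achieser 1956).

**Proposition 4.** *Let $\alpha_1=\alpha_2=s_j$ with $2\le j\le N-2$. If $\varepsilon>\sigma\tan(\pi/2N)$, then $\Delta_{N-2}(\varepsilon)>0$.*

*Proof.* Let $Q$ be the polynomial of degree at most $N-3$ that equals 1 at $s_1,\dots,s_{j-1}$ and 0 at $s_{j+1},\dots,s_{N-1}$. Rolle's theorem gives $N-4$ zeros of $Q'$, one between each two consecutive nodes on the same side of $\alpha$. These are all of its zeros.

Consequently $Q$ decreases from 1 to 0 on $[s_{j-1},s_{j+1}]$. The residual $1_{[0,\alpha]}-Q$ changes sign at each node and has no other zero, since a multiple or additional zero would give another zero of $Q'$. Its sign is therefore $(-1)^{j-1}f_N$.

Under $s=\sin^2(\theta/2)$, the function $f_N$ becomes $\operatorname{sgn}\sin N\theta$, and $Q\,ds/d\theta$ becomes a sine polynomial of degree less than $N$. Hence $\int_0^1Qf_N=0$, and (3) gives

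$$\int_0^1\bigl|1_{[0,\alpha]}-Q\bigr|=\sigma\tan\frac\pi{2N}. \tag{5}$$

Take $n=N-2$ observations, choosing the population each time by a fair coin. Let $\tau_r=1$ if the $r$th smallest comes from population 1, and $\tau_r=-1$ otherwise. By (2), $E\tau_r=\int f\beta_{r,n}$. Choose $r$ with probability $|b_r|/\|Q\|_n$, and select population 1 exactly when $b_r\tau_r>0$. Then

$$2P(\text{select }1)-1=\|Q\|_n^{-1}\int_0^1Qf.$$

If population 1 is correct, then

$$\int_0^\alpha f\ge\frac{F_1(c)-F_2(c)}2-|H(c)-\alpha|=\min\{F_1(c)-\alpha,\ \alpha-F_2(c)\}\ge\varepsilon.$$

By (5), $\int Qf\ge\varepsilon-\sigma\tan(\pi/2N)>0$. The other case is symmetric. □

For static procedures and arbitrary levels we need a kernel in two variables. The *spectrum* of a function is the support of its Fourier transform, in angular frequency. We use the Favard–Akhiezer–Krein theorem (Achieser 1956; see also Vaaler 1985). It states that for each $a>0$ there is an even real $\Phi_a\in L^1(\mathbb R)$, with spectrum in $[-a,a]$, such that

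$$\Bigl|g(0)-\int\Phi_ag\Bigr|\le\frac\pi{2a}\operatorname{Lip}(g) \tag{6}$$

for every bounded Lipschitz function $g$.

**Proposition 5.** *For each $\omega>\pi/4$ there are $\gamma>0$ and a finite sum $K(x,y)=\sum_l\varphi_l(x)\psi_l(y)$, whose factors are real Schwartz functions with spectrum in $[-\omega,\omega]$, with the following property. If $S:\mathbb R^2\to\{-1,0,1\}$ is nonincreasing in $x$ and nondecreasing in $y$, then*

$$\iint KS\ge\gamma\quad\text{if }S=1\text{ on }\{x<1,\ y>-1\},$$

$$\iint KS\le-\gamma\quad\text{if }S=-1\text{ on }\{x>-1,\ y<1\}.$$

*Proof.* Put $t=(x+y)/2$ and $z=(x-y)/2$. In the first case, monotonicity implies that each of

$$h_1(t)=\sup\{z:S=1\},\qquad h_2(t)=\sup\{z:S\ge0\}$$

is 1-Lipschitz or identically $+\infty$. Also $h_i(0)\ge1$, and $S$ is almost everywhere the average of the two functions $\operatorname{sgn}(h_i(t)-z)$.

The Fejér density $\chi(v)=(1-\cos v)/(\pi v^2)$ has spectrum $[-1,1]$ and is largest at 0. Let $\Psi(v)=2\int_0^v\chi$, choose $a\in(\pi/2,2\omega)$, and set $K_0=\frac12\Phi_a(t)\,\delta\chi(\delta z)$. By (6),

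$$\iint K_0\operatorname{sgn}(h_i-z)\,dx\,dy=\int\Phi_a(t)\Psi(\delta h_i(t))\,dt\ge\Psi(\delta)-\frac\pi{2a}\,2\chi(0)\delta.$$

Since $\Psi(\delta)\sim2\chi(0)\delta$, we can fix $\delta>0$ so that the right side is positive and $(a+\delta)/2<\omega$. The second case follows by applying the first to $-S(-x,-y)$, because $K_0$ is even.

The spectrum of $K_0$ lies in $[-(a+\delta)/2,(a+\delta)/2]^2$. Choose a real Schwartz function $\varphi$ with spectrum in $[-\omega,\omega]$ whose transform is 1 on $[-(a+\delta)/2,(a+\delta)/2]$. Then $K_0=K_0*(\varphi\otimes\varphi)$, which is an $L^1$ limit of finite linear combinations of translates of $\varphi\otimes\varphi$. As $|S|\le1$, a sufficiently close combination serves as $K$. □

The next result converts each factor into a polynomial and bounds its coefficients.

**Proposition 6.** *Fix $\alpha$ and a real Schwartz function $\varphi$ with spectrum in $[-\omega,\omega]$. There are polynomials $Q_\varepsilon$ of degree at most $\omega\sigma/\varepsilon$ such that, as $\varepsilon\to0$,*

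$$\varepsilon Q_\varepsilon(\alpha+\varepsilon x)\,1\{0<\alpha+\varepsilon x<1\}\to\varphi(x)\quad\text{in }L^1(\mathbb R). \tag{7}$$

*If $n\varepsilon\to\infty$ and $n\varepsilon^2\to0$, then $\|Q_\varepsilon\|_n\le\exp\{(1+o(1))\,\omega^2\sigma^2/(2n\varepsilon^2)\}$.*

*Proof.* Let $\theta(u)=2\arcsin\sqrt u$, $\theta_0=\theta(\alpha)$, and $\nu=\omega\sigma/\varepsilon$. By Poisson summation,

$$g(\theta)=\varepsilon^{-1}\sum_{l\in\mathbb Z}\varphi\bigl(\sigma(\theta-\theta_0+2\pi l)/\varepsilon\bigr)$$

is a trigonometric polynomial of degree at most $\nu$. Define $Q_\varepsilon$ by

$$Q_\varepsilon(\sin^2(\theta/2))=q(\theta):=g(\theta)+g(-\theta).$$

Then $\int_0^\pi|q|\le\|\varphi\|_{L^1}/\sigma$. On $[0,\pi]$, the terms other than the $l=0$ term of $g(\theta)$ have total $L^1$ norm tending to zero. The remaining term contributes $\varphi(\sigma(\theta(\alpha+\varepsilon x)-\theta_0)/\varepsilon)$ to (7). Its argument tends to $x$ and has modulus at least $2\sigma|x|$, because $\theta'(\alpha)=1/\sigma$ and $\theta'\ge2$. Dominated convergence proves (7).

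Write $Q_\varepsilon=\sum_rb_r\beta_{r,n}$. For $0<u<1$ and $|\xi|<\pi$, put $D=1-u+ue^{\mathrm i\xi}$ and $z=ue^{\mathrm i\xi}/D$. Then

$$D^{n-1}Q_\varepsilon(z)=\sum_rb_r\beta_{r,n}(u)e^{\mathrm i(r-1)\xi},$$

and so

$$|b_r|\,\beta_{r,n}(u)\le\frac1{2\pi}\int_{-\pi}^\pi|D|^{n-1}|Q_\varepsilon(z)|\,d\xi.$$

When $(r-1)/n<u<r/n$, the mode of $\mathrm{Bin}(n-1,u)$ is $r-1$. Chebyshev's inequality puts mass at least $3/4$ on at most $3\sqrt n$ integers, so $\beta_{r,n}(u)\ge\sqrt n/4$. Integrating over these intervals and summing gives

$$\|Q_\varepsilon\|_n\le\frac{2\sqrt n}\pi\int_0^1\!\int_{-\pi}^\pi|D|^{n-1}|Q_\varepsilon(z)|\,d\xi\,du. \tag{8}$$

Substitute $z=\sin^2(w/2)$, where $w=\theta+\mathrm iy$ and $0<\theta<\pi$. Then

$$|D|^{-1}=|z|+|1-z|=\cosh y,\qquad u(1-u)=\frac{|\sin w|^2}{4\cosh^2y}.$$

The map $w\mapsto\log\tan^2(w/2)=\log\frac u{1-u}+\mathrm i\xi$ is a conformal bijection between the two strips, with derivative $2/\sin w$. Hence $du\,d\xi=d\theta\,dy/\cosh^2y$.

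Since $q$ is real, even, and of degree at most $\nu$, the monotonicity of integral means of polynomials gives $\int_0^\pi|q(\theta+\mathrm iy)|\,d\theta\le e^{\nu|y|}\int_0^\pi|q|$. Thus (8) yields

$$\|Q_\varepsilon\|_n\le C\sqrt n\int_{\mathbb R}e^{\nu|y|}(\cosh y)^{-n}\,dy,$$

with $C$ depending only on $\varphi$ and $\alpha$.

Fix $\eta\in(0,1)$. The convex conjugate of $\log\cosh$ is asymptotic to $v^2/2$ as $v\to0$, and $\nu/n\to0$. Therefore

$$\sup_y\{\nu|y|-(1-\eta)n\log\cosh y\}\sim\frac{\nu^2}{2(1-\eta)n}.$$

Also $\sqrt n\int(\cosh y)^{-\eta n}dy=O(1)$. Since $\nu^2/n\to\infty$ and $\eta$ is arbitrary, the bound follows. □

**Proposition 7.** *Fix $\alpha_1,\alpha_2$ and $\omega>\pi/4$. For all sufficiently small $\varepsilon$, we have $\Delta_{n_1,n_2}(\varepsilon)>0$ whenever $n_i\ge1+\omega\sigma_i/\varepsilon$ for both $i$. In the intermediate regime,*

$$\Delta_{n_1,n_2}(\varepsilon)\ge\exp\{-(1+o(1))\,\omega^2/(2n\Gamma)\}.$$

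*Proof.* Apply Proposition 6 to each factor of $K$, at level $\alpha_1$ or $\alpha_2$ as appropriate. Summing the products gives a polynomial

$$Q(u,v)=\sum_{r,s}b_{rs}\,\beta_{r,n_1}(u)\beta_{s,n_2}(v).$$

Put $B=\sum|b_{rs}|$, and let $X_{i,r:n_i}$ denote the order statistics of population $i$. Choose $(r,s)$ with probability $|b_{rs}|/B$. Select population 1 or 2 according as $b_{rs}(X_{2,s:n_2}-X_{1,r:n_1})$ is positive or negative, and toss a coin if it is zero. Then

$$2P(\text{select }1)-1=\frac1B\iint_{(0,1)^2}Q(u,v)\operatorname{sgn}\bigl(F_2^{-1}(v)-F_1^{-1}(u)\bigr)\,du\,dv.$$

Extend the quantile functions by $-\infty$ on $(-\infty,0]$ and by $+\infty$ on $[1,\infty)$, treating equal infinities as ties. Under $u=\alpha_1+\varepsilon x$ and $v=\alpha_2+\varepsilon y$, the sign becomes a function $S$ as in Proposition 5. The first case of that proposition applies when population 1 is correct, and the second when population 2 is correct.

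By (7), the integral is $\iint KS+o(1)$, uniformly over configurations. The advantage is therefore at least $\gamma/(2B)$ for small $\varepsilon$. In the intermediate regime, Proposition 6 and (1) give $\log B\le(1+o(1))\omega^2/(2n\Gamma)$. □

## 5 QUANTILE SELECTION

The bounds of Sections 3 and 4 match, and together they give the main results.

**Proposition 8.** *Let the two populations have a common level $\alpha$.*

*(a) Suppose $\alpha=\sin^2(j\pi/2N)$ for integers $2\le j\le N-2$, and let $n\in\{N-2,N-1\}$. Then*

$$\Delta_n(\varepsilon)>0\iff\varepsilon>\sqrt{\alpha(1-\alpha)}\,\tan\frac\pi{2N}.$$

*(b) For $\alpha=1/2$, the critical budget $n^*(\varepsilon)$ is the smallest even $n\ge2$ with $\varepsilon>\frac12\tan\frac{\pi}{2n+4}$.*

*(c) For every fixed $\alpha$,*

$$\lim_{\varepsilon\to0}\varepsilon\,n^*(\varepsilon)=\frac\pi2\sqrt{\alpha(1-\alpha)}.$$

*The limit is the same if only static procedures with equal sample sizes are allowed.*

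*Proof.* Let $1\le j\le N-1$, and suppose $a+\lambda s_j=\alpha$ in Proposition 2. By (3), $F$ and $\bar F$ are $\varepsilon$-separated, with opposite correct answers, whenever

$$\varepsilon\le\lambda\sqrt{s_j(1-s_j)}\,\tan\frac\pi{2N}. \tag{9}$$

A rank procedure with at most $N-1$ observations behaves identically on the two pairs, so it has $P(CS)\le1/2$ on one of them. Proposition 1, with $\eta\to0$, shows that (9) implies $\Delta_{N-1}(\varepsilon)=0$.

Taking $a=0$ and $\lambda=1$ proves necessity in (a). Proposition 4 proves sufficiency. Part (b) follows from (a) with $N$ even and $j=N/2$; the budget $n=1$ is excluded by (9) with $N=2$.

For (c), let $s_j$ be a node nearest to $\alpha$, and put

$$\lambda=\min\Bigl\{\frac{\alpha}{s_j},\frac{1-\alpha}{1-s_j}\Bigr\},\qquad a=\alpha-\lambda s_j.$$

Then $[a,a+\lambda]\subset[0,1]$, and the right side of (9) is asymptotic to $\pi\sigma/(2N)$. Thus $\liminf\varepsilon n^*(\varepsilon)\ge\pi\sigma/2$. Proposition 7, with $n_1=n_2=\lceil1+\omega\sigma/\varepsilon\rceil$ and $\omega\downarrow\pi/4$, gives the reverse bound. □

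For large budgets, the threshold bound on the error probability has exponent $n\Gamma$. In the intermediate regime, the exponent of the advantage is a multiple of the reciprocal of $n\Gamma$.

**Proposition 9.** *In the intermediate regime, for any fixed levels $\alpha_1,\alpha_2$,*

$$\log\Delta_{n_1,n_2}(\varepsilon)\sim-\frac{\pi^2}{32\,n\Gamma}.$$

*For a common level, no other allocation, static or adaptive, improves this exponent:*

$$\log\Delta_n(\varepsilon)\sim-\frac{\pi^2\alpha(1-\alpha)}{8n\varepsilon^2}.$$

*Proof.* The lower bounds follow from Proposition 7 as $\omega\downarrow\pi/4$. By Proposition 3(ii), the advantage of any procedure in question is at most the total variation distance between the two laws of $R$. This distance is at most $\sqrt{1-\rho^2}\le\sqrt2\,e^{-(1-\eta/2)\Lambda}$, and $\eta$ is arbitrary. □

### 5.1 A moving threshold

Now fix $d\ge2$, $1\le m<d$, and a common level $\alpha$. Observations are collected in $T$ blocks of $n$, such as days or input scenarios. Each block has its own configuration and threshold. We assume only that every configuration is $\varepsilon$-separated with the same correct set $\mathscr A$. A procedure may use all past data and allocate freely within each block.

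Let $e_T$ be the minimax probability of incorrect selection over such sequences of configurations. Let $\underline G$ and $\overline G$ be the lower and upper limits of $-T^{-1}\log e_T$ as $T\to\infty$.

**Proposition 10.**

*(a) If $n<n^*(\varepsilon)$, then $e_T\ge1/2$ for every $T$.*

*(b) If $n\ge n^*(\varepsilon)$, then $\underline G\ge\Delta_n(\varepsilon)^2/(d(d-1))>0$.*

*(c) If $n\varepsilon\to\infty$ and $n\varepsilon^2\to0$, then*

$$\log\underline G\sim\log\overline G\sim-\frac{\pi^2\alpha(1-\alpha)}{4n\varepsilon^2}.$$

*Proof.* (a) Here $\Delta_n(\varepsilon)=0$. By (2), no rank procedure has positive advantage on the $\varepsilon$-separated pairs with densities $1\pm f$ on $[0,1]$. There are only finitely many deterministic rank procedures. For any $\eta>0$, the minimax theorem therefore gives a finitely supported prior on these pairs under which every rank procedure has $P(CS)\le\frac12+\eta$.

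Averaging this prior with its swapped version preserves that property. Write the result as $(\mu+\bar\mu)/2$, where population 1 is correct under $\mu$ and population 2 under $\bar\mu$. Under any rank sampling rule, the laws of the rank history under $\mu$ and $\bar\mu$ are within $2\eta$ in total variation.

Draw populations $m$ and $m+1$ independently for each block, either always from $\mu$ or always from $\bar\mu$. In block $t$, shift them to $[3t,3t+1]$. Make the populations with smaller indices uniform on $[3t-1,3t]$, and those with larger indices uniform on $[3t+1,3t+2]$. The two scenarios are $\varepsilon$-separated and have different correct sets.

Comparisons across blocks, or with the other populations, can be simulated without knowing the scenario. Coupling block by block shows that the full rank histories are within $2\eta T$ in total variation. Every rank procedure thus has average error at least $\frac12-\eta T$. Proposition 1 and $\eta\to0$ give (a).

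(b) Assign $T'=\lfloor T/\binom d2\rfloor$ blocks to each pair of populations. In each block, run a two-population procedure with advantage at least $\Delta'$, where $0<\Delta'<\Delta_n(\varepsilon)$. Decide each pair by majority vote. Select the $m$-set whose members beat all outsiders, if there is one. By Hoeffding's inequality, the error probability is at most $m(d-m)e^{-T'\Delta'^2/2}$. Let $T\to\infty$ and then $\Delta'\uparrow\Delta_n(\varepsilon)$.

(c) Part (b) and Proposition 9 give $\log\underline G\ge-(2+o(1))\Lambda$. For the converse, draw populations $m$ and $m+1$ independently for each block from one of the two priors of Proposition 3. Make the populations with smaller and larger indices uniform on $[-2,-1]$ and $[2,3]$, respectively. All the data can be generated from $T$ independent copies of $R$, whose two laws have affinity $\rho^T$. Le Cam's inequality gives $e_T\ge\rho^{2T}/4$, so $\overline G\le-2\log\rho$. Proposition 3(i) now gives $\log\overline G\le-(2-o(1))\Lambda$. □

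For medians with $\varepsilon=0.01$, blocks of 78 observations therefore permit consistent selection. With blocks of 77, no number of blocks brings the worst-case error below one half.

## 6 CONCLUDING REMARKS

With an unknown threshold and a common level, a guaranteed advantage first appears at a budget asymptotic to $\pi\sqrt{\alpha(1-\alpha)}/(2\varepsilon)$. The same number is the shortest block length that permits consistent selection when the threshold moves. Between the orders $1/\varepsilon$ and $1/\varepsilon^2$ the advantage is positive but exponentially small in $1/(n\varepsilon^2)$, so short blocks are very expensive even when they suffice.

Two cases remain open. We have not determined the exponent of the advantage when $n\varepsilon$ tends to a finite constant above the critical one. For unequal levels, Propositions 7 and 9 give a sufficient budget and the exact exponent under the threshold allocation, but we have not shown that this allocation is optimal.

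## REFERENCES

Achieser, N. I. 1956. *Theory of approximation*. New York: Ungar.

Chang, J., N. Duffield, H. Ni, and W. Xu. 2016. Signature inversion for monotone paths. arXiv:1612.04454.

Glynn, P. W., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Howard, S. R., and A. Ramdas. 2022. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli* 28:1704–1728.

Lau, I., and J. Scarlett. 2025. Quantile multi-armed bandits with 1-bit feedback. arXiv:2502.06678.

Lepski, O., A. Nemirovski, and V. Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113:221–253.

Minsky, M., and S. Papert. 1969. *Perceptrons*. Cambridge, Massachusetts: MIT Press.

Moran, S., M. Snir, and U. Manber. 1985. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* 32:938–949.

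Nikolakakis, K. E., D. S. Kalogerias, O. Sheffet, and A. D. Sarwate. 2021. Quantile multi-armed bandits: Optimal best-arm identification and a differentially private scheme. *IEEE Journal on Selected Areas in Information Theory* 2:534–548.

Pasupathy, R., R. Szechtman, and E. Yücesan. 2010. Selecting small quantiles. In *Proceedings of the 2010 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Rizvi, M. H., and M. Sobel. 1967. Nonparametric procedures for selecting a subset containing the population with the largest $\alpha$-quantile. *Annals of Mathematical Statistics* 38:1788–1803.

Shin, D., M. Broadie, and A. Zeevi. 2022. Practical nonparametric sampling strategies for quantile-based ordinal optimization. *INFORMS Journal on Computing* 34:752–768.

Sobel, M. 1967. Nonparametric procedures for selecting the $t$ populations with the largest $\alpha$-quantiles. *Annals of Mathematical Statistics* 38:1804–1816.

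Uhrig, G. S. 2007. Keeping a quantum bit alive by optimized $\pi$-pulse sequences. *Physical Review Letters* 98:100504.

Vaaler, J. D. 1985. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society* 12:183–216.

Yang, W., and R.-B. Liu. 2008. Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation. *Physical Review Letters* 101:180403.
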